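# Expected Regions of Networks with Multi-Argument Activations and Consequences to Maxout Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the expected number of activation regions of deep Gaussian networks whose activation function takes several arguments and is piecewise linear and positively homogeneous. For all widths, depths and input dimensions, it is given exactly by a product of transfer matrices, whose eigenvalues are expected volume distortions of a layer. One number $\kappa$ attached to the activation decides the effect of depth. If $\kappa<1$ and the input dimension $d$ is at least the width $n$, each unit asymptotically multiplies the expected number of regions by an explicit constant, which is $3/2$ for the median of three. If $\kappa>1$, then with high probability all layers beyond depth of order $\log n$ are exactly linear on the entire input space. For maxout networks of rank at least three we find this depth with its sharp constant, for every weight variance. Biases after the first layer are zero throughout.

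## 1. Introduction

We study how much nonlinearity the layers of a randomly initialized network contribute when its units take several arguments. Tseran & Montúfar (2023) found that gradients of maxout networks behave differently from those of ReLU networks. They used their gradient estimates to bound the number of linear regions, and they proposed general multi-argument activations as a next step. We show that gradients and regions are linked by an exact formula, valid for such general activations, and we work out what it implies for deep networks.

**Multi-argument activations.** A maxout unit outputs the largest of $K$ pre-activation features (Goodfellow et al., 2013). Other examples are medians, other order statistics and polyhedral norms. For specially chosen weights, the number of regions of a maxout network is exponential in the depth (Montúfar et al., 2014; 2022).

**Expected number of linear regions.** Hanin & Rolnick (2019a;b) bounded the expected number of regions of ReLU networks by a polynomial in the number of units, under assumptions on gradients and bias densities. Tseran & Montúfar (2021) did so for maxout networks. The value of the gradient constant later obtained by Tseran & Montúfar (2023) is exponential in the depth. Goujon et al. (2024) bound the density of regions along curves for general piecewise linear activations. Özkan & Hirsch (2026) give Kac–Rice formulas for Gaussian ReLU networks, with asymptotic region counts for one input and fixed depth. We know of no earlier exact formula or exact exponential growth rate for deep networks with general multi-argument activations.

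**Signal propagation.** Mean-field theory separates an ordered from a chaotic phase by the factor $\chi$ by which a wide layer multiplies small squared angles (Poole et al., 2016). Liang et al. (2022) derive the infinite-width limit of maxout networks. Tseran & Montúfar (2023) argue that for $K\ge3$ directional derivatives align with the activations in deep layers. This observation is our starting point. Such arguments follow finitely many inputs, whereas regions involve all inputs at once. We will see that $\chi$ can then give the wrong answer.

**Conic integral geometry.** The regions of one maxout layer correspond to the vertices of a randomly projected polytope, whose expected number is a sum of angles (Affentranger & Schneider, 1992; Baryshnikov & Vitale, 1994). Götze et al. (2019) showed that Gaussian linear maps preserve expected Grassmann angles. We combine their argument with the kinematic formula to follow these angles through nonlinear layers.

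**Contributions.**

- We prove an **exact formula** for the expected number of regions of any fully-connected architecture (Theorem 3.1), and express its eigenvalues through gradients (Theorem 3.2).
- We compute the **growth rate per unit** when width, depth and input dimension are all large (Theorem 3.3).
- We prove **exact linearization** at logarithmic depth, uniformly in the input dimension (Theorem 3.4). It applies to convex activations of three or more arguments (Proposition 3.5), and is sharp for maxout (Corollary 4.1).

## 2. Preliminaries

**Activation.** Let $\phi\colon\mathbb R^K\to\mathbb R$ be continuous, and linear with nonzero gradient on each maximal cone of a complete polyhedral fan. The interiors $\mathcal D_1,\dots,\mathcal D_m$ of these cones, $m\ge2$, are the *cells*. For a layer of $n$ units and $\sigma\in[m]^n$, put $\mathcal D_\sigma=\prod_i\mathcal D_{\sigma_i}\subset\mathbb R^{nK}$. On $\mathcal D_\sigma$, applying $\phi$ to each unit is a surjective linear map $\pi_\sigma\colon\mathbb R^{nK}\to\mathbb R^n$.

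**Architecture.** The network has $n_0$ inputs and hidden layers $F_l(x)=(\phi(W_i^{(l)}x))_{i\in[n_l]}$, where $W_i^{(l)}$ has $K$ rows. We write $f_l=F_l\circ\dots\circ F_1$. The weights are independent centered Gaussians with a common variance in each layer. Rescaling a layer changes no region, so we take all variances to be $1$.

The first layer may have i.i.d. centered Gaussian biases, and all other biases are zero. With first-layer biases, we append a coordinate and use the input cone $\mathcal C_0=\mathbb R^{d}\times(0,\infty)$ with $d=n_0$. Without them, $\mathcal C_0=\mathbb R^{d+1}$ with $d=n_0-1$. We assume $d\geq1$.

**Regions.** A *region* of depth $l$ is a nonempty set of inputs obtained by prescribing a cell for every unit in the first $l$ layers. Their number is $R_l$. Almost surely, their union is dense in $\mathcal C_0$. For maxout with a Gaussian output layer they are almost surely the linear regions, since different choices of cells give gradients that are different polynomials in the weights.

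Layer $l$ is *frozen* if all regions of depth $l$ prescribe the same cells in layer $l$. In an infinitely deep network, let $\tau$ be the last layer that is not frozen. For every $L\ge\tau$ there is then a matrix $B_L$ with $f_L=B_Lf_\tau$ on the entire input space.

**Angles.** Cones are polyhedral and relatively open. The solid angle $\beta(\mathcal C)$ is the standard Gaussian measure of $\mathcal C$ within its span. The intrinsic volume $v_k(\mathcal C)$ is the probability that the projection of a standard Gaussian vector onto $\overline{\mathcal C}$ lies in the relative interior of a $k$-dimensional face. We set
$$h_k(\mathcal C)=2\big(v_{k+1}(\mathcal C)+v_{k+3}(\mathcal C)+\cdots\big).$$
All of these are zero for the empty set.

**Constants of the activation.** With $g\sim N(0,I_K)$, define
$$A(s,t)=\mathbb E\Big[\sqrt{1+s\|\nabla\phi(g)\|^2}\;e^{-t\phi(g)^2/2}\Big],\qquad A(t)=A(t,t).$$
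Thus $A(t)$ is the Gaussian surface area of the graph of $\sqrt t\,\phi$, relative to that of a hyperplane through the origin. Further, let
$$\kappa=\max\{a>0: A(at,t)\le1\text{ for all }t>0\},\qquad \chi=\frac{\mathbb E\|\nabla\phi(g)\|^2}{\mathbb E\,\phi(g)^2}.$$
The set defining $\kappa$ is nonempty by (3) in Appendix A. Expanding at $t=0$ gives $\kappa\le1/\chi$. Also, $\kappa<1$ if and only if $\sup_tA(t)>1$.

## 3. Results

### 3.1 Exact Formula for the Expected Number of Regions

For $0\le j\le n$, let $H_j$ be a uniformly random subspace of codimension $j$ in $\mathbb R^n$. The *transfer matrix* of a layer of width $n$ has entries
$$T^{(n)}_{jk}=\sum_{\sigma\in[m]^n}\mathbb E\,v_{nK-k}\big(\mathcal D_\sigma\cap\pi_\sigma^{-1}H_j\big).$$
It depends only on the activation and on $n$. Its entries are nonnegative and vanish for $k<j$.

**Theorem 3.1 (Exact formula).** *Let $a_k^{(l)}$ be the expected sum of $h_k(f_l(\mathcal R))$ over the regions $\mathcal R$ of depth $l$, so that $a^{(0)}_k=h_k(\mathcal C_0)$. For all widths and all $l\ge1$, with $n=n_l$,*
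$$\mathbb ER_l=\sum_kT^{(n)}_{0k}a_k^{(l-1)},\qquad a_j^{(l)}=\sum_k\Big(T^{(n)}_{jk}-(-1)^{n-j}T^{(n)}_{nk}\Big)a_k^{(l-1)}\quad(j<n),$$
*and $a_j^{(l)}=0$ for $j\ge n$. In particular, if the first layer has biases and all widths exceed $d$, then*
$$\mathbb ER_L=\sum_{k=0}^d\big(T^{(n_L)}\cdots T^{(n_1)}\big)_{0k},$$
*where the matrices are restricted to the indices $0,\dots,d$.*

Appendix B contains the proof. The number of regions does not satisfy a closed recursion, because a large image is cut into more pieces than a small one. The numbers $h_k$ record exactly the missing information.

From now on all hidden layers have width $n$. We write $T=T^{(n)}$, $\lambda_j=T_{jj}$ and $J=\min\{d,n-1\}$. For independent $g_1,\dots,g_n\sim N(0,I_K)$, put
$$Y=(\phi(g_i))_{i\in[n]},\qquad\Sigma=\operatorname{diag}\big(\|\nabla\phi(g_i)\|^2\big)_{i\in[n]}.$$
Let $P_Y$ be the orthogonal projection onto $Y^\perp$, and let $\operatorname{vol}(B)=\sqrt{\det B^TB}$.

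**Theorem 3.2 (Eigenvalues).** *Let $G$ be an independent standard Gaussian $n\times j$ matrix. Then $\lambda_0=1$ and, for $1\le j<n$,*
$$\lambda_j=\mathbb E\,\frac{\operatorname{vol}(P_Y\Sigma^{1/2}G)}{\|Y\|^j}.\tag{1}$$
*For every $n$ and $d$, we have $\lim_{L\to\infty}(\mathbb ER_L)^{1/L}=\max_{j\le J}\lambda_j$. If $\lambda_1,\dots,\lambda_J<1$, then $\mathbb ER_L$ is bounded in $L$. For fixed $j$, $\lambda_j\to\chi^{j/2}$ as $n\to\infty$.*

See Appendix C for the proof. The right side of (1) is the expected factor by which $x\mapsto F_l(x)/\|F_l(x)\|$ changes $j$-dimensional volume on the sphere.

### 3.2 Growth Rate per Unit

By Theorem 3.2, $\chi$ governs wide networks with few inputs. When the input dimension is comparable to the width, the whole function $A$ enters.

**Theorem 3.3 (Growth rate).** *Fix $\alpha\in(0,1]$ and let $\min\{d,n\}=\lfloor\alpha n\rfloor$. As $n$ and $L$ tend to infinity at arbitrary relative speeds,*
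$$\frac{\log\mathbb ER_L}{nL}\longrightarrow\Psi(\alpha):=\sup_{t>0}\ \inf_{0<s\le t}\Big\{\frac\alpha2\log\frac ts+\log A(s,t)\Big\}.$$
*In particular, if $d\ge n$, then*
$$\mathbb ER_L=\Big(\sup_{t>0}A(t)+o(1)\Big)^{nL}.$$

The proof, in Appendix D, estimates all eigenvalues up to polynomial factors and shows that the off-diagonal entries do not affect the rate.

### 3.3 Exact Linearization

For $d\ge n$, Theorem 3.3 gives a positive growth rate precisely when $\kappa<1$. On the other side of this threshold, the later layers create no regions at all.

**Theorem 3.4 (Linearization depth).** *Suppose $\kappa>1$.*

*(i) Let $\rho\in(\kappa^{-1/2},1)$, and let $\Delta_L$ be the supremum of the angles between nonzero vectors in $f_L(\mathcal C_0)$. There is $C=C(\phi,\rho)$ such that for all $n\ge C$, all $d$ and all $L$,*
$$\mathbb ER_L\le e^{Cn},\qquad\mathbb E\Delta_L\le CL\rho^L.$$

*(ii) Let $d=d(n)\ge1$ be arbitrary and $\bar d=\min\{d,n\}$. For every $\varepsilon>0$, with probability tending to one as $n\to\infty$,*
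$$(1-\varepsilon)\frac{\log(n^2\bar d)}{\log(1/\chi)}\le\tau\le(1+\varepsilon)\frac{\log(n^2\bar d)}{\log\kappa}.$$

We prove this in Appendix E. The difficulty is that the image of the input space can have full dimension $n$. The transfer matrix shows that it can nevertheless be covered by $e^{O(n)}$ caps of exponentially small radius, which allows a union bound.

### 3.4 Convex Activations

As in Tseran & Montúfar (2023), let $\mathscr M$ denote the second moment of the maximum of $K$ independent standard Gaussians.

**Proposition 3.5 (Convex activations).** *Let $\phi$ be convex and let $P$ be the convex hull of its gradients. For independent standard Gaussian $G\in\mathbb R^{2\times K}$ and $\xi\in\mathbb R^2$,*
$$A(t)=1-\Pr\big(\xi\in\sqrt t\,G(\operatorname{relint}P)\big).\tag{2}$$
*Hence $\kappa\ge1$ and $\Psi\equiv0$. If $P$ is a segment, then $\kappa=1$. If the gradients span a linear space of dimension at least three, then $\kappa>1$. For maxout of rank $K\ge3$, we have $\kappa=1/\chi=\mathscr M$.*

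The proof is given in Appendix F. Identity (2) is the Gauss–Bonnet relation for the epigraph of $\sqrt t\,\phi$.

## 4. Implications to Initialization and Network Architecture

**Maxout initialization.** For maxout, the two bounds of Theorem 3.4(ii) match.

**Corollary 4.1 (Last nonlinear layer of a maxout network).** *For rank $K\ge3$, any weight variances and any $d=d(n)\ge1$,*
$$\tau=(1+o(1))\,\frac{\log\big(n^2\min\{d,n\}\big)}{\log\mathscr M}\qquad\text{in probability as }n\to\infty.$$

For $K=5$ we have $\mathscr M\approx1.8$. The leading term is then $3.4\log n$ for fixed $d$, and $5.1\log n$ for $d\ge n$.

The variance $1/(\mathscr M\cdot\text{fan-in})$ recommended by Tseran & Montúfar (2023) stabilizes the activation length. However, neither this nor any other variance prevents the later layers from collapsing into one matrix. Since $\mathscr M$ increases with $K$, a higher rank makes the collapse occur earlier. Rank two and leaky ReLU lie on the threshold $\kappa=1$.

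**Exponentially many regions from i.i.d. weights.** Let $\Phi$ be the standard Gaussian distribution function. The median of three has $\|\nabla\phi\|=1$ and density $6\Phi(1-\Phi)\Phi'$. Hence $A(t)$ is the mean of $6\Phi(1-\Phi)$ under $N(0,1/(1+t))$, and $\sup_tA(t)=3/2$. A median network with $d\ge n$ therefore has
$$\mathbb ER_L=\big(3/2+o(1)\big)^{nL}.$$
By Proposition 3.5, no convex activation has a positive growth rate.

**The mean-field criterion can fail.** Let $\phi(z)=\max\{z_1,z_2,z_3,\operatorname{median}(z_4,\dots,z_K)\}$ with $K$ even. Again $\|\nabla\phi\|=1$. Using $\mathscr M>1.27$ for rank three, as $K\to\infty$ we have
$$\mathbb E\phi(z)^2\to\mathbb E\max\{z_1,z_2,z_3,0\}^2\ge1.27-\tfrac18>1\qquad(z\sim N(0,I_K)).$$
Also, $\lim_{t\to\infty}A(t)$ equals $\sqrt{2\pi}$ times the density of $\phi(z)$ at zero. That density is at least $1/8$ of the density of the median at zero, which diverges with $K$.

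For large $K$ we thus have both $\chi<1$ and $\kappa<1$. Such a network is in the ordered phase, and for fixed $d$ and large $n$ its expected number of regions is bounded in the depth. For $d\ge n$, that number is exponential in the number of units.

## 5. Discussion

The expected number of regions of a deep Gaussian network is determined by one matrix per layer. In high input dimension, the threshold for exponential growth depends on the Gaussian area of the graph of the activation. Convexity bounds this area by that of a hyperplane, and for maxout of rank at least three it leaves only logarithmically many nonlinear layers.

**Limitations.** The results concern fully-connected networks at initialization, with zero biases after the first layer. Activations that vanish on a cell, such as ReLU, are excluded. Theorem 3.3 describes the expectation, which may exceed the typical count. For $\kappa=1$ we obtain a zero growth rate per unit but no finer asymptotics.

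**Future work.** It would be interesting to find the typical growth rate when $\kappa<1$, and to know how quickly training unfreezes the later layers when $\kappa>1$.

# Appendix

- A: Basics
- B: Exact Formula
- C: Entries of the Transfer Matrix
- D: Growth Rate
- E: Linearization Depth
- F: Convex Activations and Maxout

## A. Basics

Positive constants $c,C$ may change from line to line. They depend only on the activation and on $\rho,\varepsilon,\delta$ where these occur. We use Bernstein's inequality, Sudakov's minoration, and concentration of Lipschitz functions on Gaussian space and on $SO(n)$, all in the forms given by Vershynin (2018).

### A.1 Cones

The following facts about nonempty cones in $\mathbb R^N$ are classical. See Amelunxen & Lotz (2017, Sections 2–5) and Schneider & Weil (2008, Section 6.5). A relatively open cone contains $0$ only if it is a subspace.

**(F1)** The $v_k(\mathcal C)$ sum to one. Each is the sum, over the $k$-dimensional faces, of the solid angle of the face times that of its normal cone. The polar cone satisfies $v_k(\mathcal C^\circ)=v_{N-k}(\mathcal C)$. If $0\notin\mathcal C$, then $\sum_k(-1)^kv_k(\mathcal C)=0$ (Gauss–Bonnet).

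**(F2)** Let $\gamma_k(\mathcal C)=\Pr(0\in G_k\mathcal C)$, where $G_k$ is standard Gaussian with $k$ rows. For $k\le N$, this is the probability that $\mathcal C$ meets a uniform subspace of codimension $k$. If $0\notin\mathcal C$, then $\gamma_k=h_k$ (Crofton). For a subspace of dimension $i\ge k$, we have $\gamma_k=1$ and $h_k=1-(-1)^{i-k}$.

**(F3)** If $0\notin\mathcal E$ and $Q$ is a uniform orthogonal matrix, the kinematic formula gives
$$\Pr(Q\mathcal C\cap\mathcal E\neq\emptyset)=\sum_kv_{N-k}(\mathcal E)h_k(\mathcal C).$$
This is usually stated for the event that the closures share a nonzero point. The two events agree almost surely. Indeed, if the closures share such a point while the cones are disjoint, a separating hyperplane contains a face of each whose spans meet nontrivially. These spans are then not in general position.

**(F4)** For $u$ uniform on the unit sphere, the Steiner formula gives
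$$\Pr(\operatorname{dist}(u,\mathcal C)\le\eta)=\sum_kv_k(\mathcal C)\Pr(\operatorname{dist}(u,\mathbb R^k)\le\eta).$$

### A.2 Negative Moments

The gradients of $\phi$ are nonzero, so $\phi(g)$ has a bounded density. The function $\mathbb Ee^{-t\phi(g)^2/2}$ is therefore $O(t^{-1/2})$. It is also below $1$ for $t>0$ and has negative derivative at $0$. Hence
$$\mathbb Ee^{-t\phi(g)^2/2}\le(1+ct)^{-1/2}\qquad(t\ge0).\tag{3}$$
For $q>0$,
$$\|y\|^{-q}=\frac1{2^{q/2}\Gamma(q/2)}\int_0^\infty t^{q/2}e^{-t\|y\|^2/2}\,\frac{dt}t.\tag{4}$$
By (3) and (4), the negative moments of $\|Y\|$ are at most those of the norm of an $N(0,cI_n)$ vector. Thus
$$\mathbb E\|Y\|^{-q}\le(C/\sqrt n)^q\qquad(0<q\le n/2).\tag{5}$$

## B. Exact Formula

**Lemma B.1.** *Let $\mathcal C$ be a nonempty cone, $W$ a standard Gaussian matrix with $N$ rows, and $\mathcal E\subset\mathbb R^N$ a cone with $0\notin\mathcal E$. Then*
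$$\Pr(W\mathcal C\cap\mathcal E\ne\emptyset)=\sum_kv_{N-k}(\mathcal E)h_k(\mathcal C).$$

*Proof.* Since $QW$ has the law of $W$, (F3) shows that the probability equals $\sum_kv_{N-k}(\mathcal E)\,\mathbb Eh_k(W\mathcal C)$. If $\mathcal C$ is a subspace of dimension at most $N$, then $W\mathcal C$ is a subspace of the same dimension and we are done.

Otherwise, each of $\mathcal C$ and $W\mathcal C$ almost surely either avoids $0$ or is a subspace of dimension at least $N$. For $W\mathcal C$, note that $0\in W\mathcal C$ forces $W$ to be non-injective on $\operatorname{span}\mathcal C$, and hence almost surely surjective there.

By (F2), for such cones $h_k-\gamma_k$ is a multiple of $(-1)^k$ on $0\le k\le N$. By Gauss–Bonnet for $\mathcal E$, we may thus replace $h_k$ by $\gamma_k$ in both sums. Finally, $\mathbb E\gamma_k(W\mathcal C)=\gamma_k(\mathcal C)$ for $k\le N$, because $\ker(G_kW)$ is distributed as the kernel of a Gaussian matrix with $k$ rows. ∎

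*Proof of Theorem 3.1.* Condition on the first $l-1$ layers, and let $\mathcal C$ be the image of one region. Let $W$ be the stacked weight matrix of layer $l$. The subregions correspond to the nonempty cones $\mathcal C_\sigma=\pi_\sigma(W\mathcal C\cap\mathcal D_\sigma)$, which are their images.

The cone $\mathcal C_\sigma$ meets $H_j$ if and only if $W\mathcal C$ meets $\mathcal D_\sigma\cap\pi_\sigma^{-1}H_j$. The latter cone avoids $0$. Lemma B.1 gives
$$\mathbb E\sum_\sigma\gamma_j(\mathcal C_\sigma)=\sum_kT^{(n)}_{jk}h_k(\mathcal C)\qquad(0\le j\le n).\tag{6}$$
For $j=0$, the left side is the expected number of subregions.

If $0\in\mathcal C_\sigma$, then $\pi_\sigma W$ annihilates a nonzero vector of $\mathcal C$. Almost surely it then maps $\operatorname{span}\mathcal C$ onto $\mathbb R^n$. Since $\mathcal C_\sigma$ is then open and contains $0$, it equals $\mathbb R^n$. In all cases, (F2) yields
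$$h_j(\mathcal C_\sigma)=\gamma_j(\mathcal C_\sigma)-(-1)^{n-j}\gamma_n(\mathcal C_\sigma).$$
Summing (6) over the regions proves the recursion.

For the last claim, $a_k^{(l)}=0$ for $k>d$, and $T^{(n)}_{nk}=0$ for $k<n$. A half-space in $\mathbb R^{d+1}$ has $h_0=\dots=h_d=1$. ∎

For constant width, all images have dimension $J+1\le n$, and from depth two on they avoid $0$. Restricting indices to $0,\dots,J$, we obtain for $l\ge2$
$$a^{(l)}=Ta^{(l-1)},\qquad\mathbb ER_l=a_0^{(l)}\ge a_1^{(l)}\ge\dots\ge a_J^{(l)}.\tag{7}$$
Clearly $0\le a_k^{(1)}\le2m^n$.

The number $a_J^{(1)}$ is twice the expected total solid angle of the images. It can only decrease if $\mathcal C_0$ is replaced by a $(J+1)$-dimensional half-space inside it. Hence $a_J^{(1)}\ge\lambda_J$ by (6). Together with (7), this gives
$$\mathbb ER_L\ge\lambda_j^{L-2}a_j^{(2)}\ge\lambda_j^{L-2}\lambda_J^2\qquad(j\le J,\ L\ge2).\tag{8}$$

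## C. Entries of the Transfer Matrix

A *mixed layer* is a layer in which the units in a set $I\subset[n]$ are modified. For $i\in I$, the space $\mathbb R^K$ is replaced by a subspace, regarded as a single cell. The activation of unit $i$ is the restriction to this subspace of one of the linear forms of $\phi$, and may be zero. We define $\mathcal D_\sigma,\pi_\sigma,Y,\Sigma$ accordingly, and set
$$\Lambda_j=\sum_\sigma\mathbb E\beta(\mathcal D_\sigma\cap\pi_\sigma^{-1}H_j).$$
Then $\Lambda_0=1$, and $\Lambda_j=\lambda_j$ when $I=\emptyset$.

### C.1 Diagonal Entries

**Lemma C.1.** *If $1\le j<n-|I|$, then $\Lambda_j$ equals the right side of (1).*

*Proof.* Give the layer $j+1$ inputs and a Gaussian weight matrix $W$. We count, in two ways, the pairs $(\sigma,x)$ with $x\in S^j$ and $Wx\in\mathcal D_\sigma\cap\pi_\sigma^{-1}H_j$.

First fix $H_j$. Almost surely $\pi_\sigma^{-1}H_j$ has codimension $j$, and the range of $W$ meets it in a uniformly random line. The expected count is therefore $2\Lambda_j$.

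Now fix $W$. Every $\pi_\sigma W$ is almost surely injective, and $H_j$ meets its range in a uniformly random line. The expected count is thus twice the total solid angle of the images of the regions. By a change of variables, this is twice the average over $S^j$ of the Jacobian of $x\mapsto F(x)/\|F(x)\|$, where $F$ is the layer map.

By rotation invariance, it suffices to compute the expected Jacobian at $x=e_1$. The first column of $W$ determines $Y$ and $\Sigma$. The other columns give tangential derivatives $\Sigma^{1/2}G$, so the Jacobian is $\operatorname{vol}(P_Y\Sigma^{1/2}G)/\|Y\|^j$. ∎

*Proof of Theorem 3.2.* Lemma C.1 gives (1), and in particular $\lambda_J>0$. The matrix in (7) is triangular with eigenvalues $\lambda_0,\dots,\lambda_J$. This gives the upper bound on the growth rate and the boundedness claim. The lower bound is (8).

For fixed $j$, the law of large numbers gives, in probability,
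$$\|Y\|^2/n\to\mathbb E\phi^2,\qquad G^T\Sigma^{1/2}P_Y\Sigma^{1/2}G/n\to\mathbb E\|\nabla\phi\|^2\,I_j.$$
By (5), the ratio in (1) has bounded second moment for large $n$. Its mean therefore tends to $\chi^{j/2}$. ∎

Let $e_j(\Sigma)$ be the $j$th elementary symmetric polynomial in the eigenvalues of $\Sigma$, and define
$$Q_j(t)=\mathbb E\Big[\sqrt{t^je_j(\Sigma)}\;e^{-t\|Y\|^2/2}\Big].$$

**Lemma C.2.** *If $|I|\le n/2$ and $1\le j<n-|I|$, then*
$$\sup_tQ_j(t)\ge c^j\qquad\text{and}\qquad\Lambda_j\le Cj^2\sup_tQ_j(t).$$
*If $I=\emptyset$, then also $\lambda_j\ge cn^{-1}\sup_tQ_j(t)$.*

*Proof.* Write $u=tn/j$. Since $(cn/j)^j\le e_j(\Sigma)\le(Cn/j)^j$, Jensen's inequality at $u=1$ gives the first claim.

*Upper bound.* By Cauchy–Binet, $\mathbb E_G\operatorname{vol}(\Sigma^{1/2}G)^2=j!\,e_j(\Sigma)$. Projection does not increase volume, so Lemma C.1 and (4) give
$$\Lambda_j\le\frac{\sqrt{j!}}{2^{j/2}\Gamma(j/2)}\int_0^\infty Q_j(t)\frac{dt}t\le j\int_0^\infty Q_j(t)\frac{dt}t.$$
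By (3) and Bernoulli's inequality,
$$\mathbb Ee^{-t\|Y\|^2/2}\le(1+ct)^{-(n-|I|)/2}\le(1+cu/4)^{-(j+1)/2}.$$
Hence $Q_j(t)\le\min\{(Cu)^{j/2},\,C^ju^{-1/2}\}$. For a large constant $B$, the part of the integral with $u\notin[e^{-B},e^{Bj}]$ is at most $\sup_tQ_j(t)$, by the first claim. The remaining part is at most $2Bj\sup_tQ_j(t)$.

*Lower bound.* Condition on $Y$ and $\Sigma$. Let $\Sigma'$ be the compression of $\Sigma$ to $Y^\perp$, whose eigenvalues lie in $[c,C]$. By the QR decomposition,
$$\operatorname{vol}(P_Y\Sigma^{1/2}G)\overset d=e^{X/2}\prod_{k=n-j}^{n-1}\|\xi_k\|,\qquad X=\log\det(V^T\Sigma'V).$$
Here $\xi_k\sim N(0,I_k)$, $V$ is a uniform orthonormal $j$-frame in $Y^\perp$, and all are independent.

The gradient of $X$ in $V$ is $2\Sigma'V(V^T\Sigma'V)^{-1}$, with Frobenius norm at most $C\sqrt n$. By concentration on $SO(n-1)$, the variable $X-\mathbb EX$ has bounded sub-Gaussian norm. So $\mathbb Ee^{X/2}\ge e^{\mathbb EX/2}\ge c(\mathbb Ee^X)^{1/2}$. Using also $\mathbb E\|\xi_k\|\ge k/\sqrt{k+1}$, we get
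$$\mathbb E_G\operatorname{vol}(P_Y\Sigma^{1/2}G)\ge cn^{-1/2}\sqrt{j!\,e_j(\Sigma')}.$$

Let $\Sigma^-$ be $\Sigma$ with a largest diagonal entry deleted. By interlacing, $e_j(\Sigma')\ge e_j(\Sigma^-)$. Since $je_j(\Sigma^-)\ge c(n-j)e_{j-1}(\Sigma^-)$, we also have $e_j(\Sigma)\le Cn\,e_j(\Sigma^-)$. Finally, for every $t>0$,
$$\sqrt{j!}\,\|Y\|^{-j}\ge(j/e)^{j/2}\|Y\|^{-j}\ge t^{j/2}e^{-t\|Y\|^2/2}.$$
Combining these estimates gives $\lambda_j\ge cn^{-1}Q_j(t)$. ∎

### C.2 All Entries

Note that $\Psi(\alpha)\ge\sup_t\log A(0,t)=0$.

**Proposition C.3.** *If $j+r\le n-1$, then*
$$T_{j,j+r}\le C(1+j)^2\,\frac{(Cn)^r}{r!}\,\kappa^{-j/2}.$$
*If also $j+r\le\alpha n$, the same bound holds with $e^{n\Psi(\alpha)}$ in place of $\kappa^{-j/2}$.*

*Proof.* If $r>n/2$, both claims follow from $T_{jk}\le m^n$ and $(Cn)^r/r!\ge C^{n/2}$. Suppose then that $r\le n/2$.

By (F1), $T_{j,j+r}$ is at most the expected sum of the solid angles of the faces of the cones $\mathcal D_\sigma\cap\pi_\sigma^{-1}H_j$ that have codimension $j+r$ in $\mathbb R^{nK}$. Such a face is $\mathcal F\cap\pi_\sigma^{-1}H_j$ for a relatively open face $\mathcal F=\prod_i\mathcal F_i$ of $\mathcal D_\sigma$.

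Let $r'$ be the codimension of $\mathcal F$, and let $q\ge n-r'$ be the rank of $\pi_\sigma$ on its span. Almost surely, $j+r=r'+\min\{j,q\}$. As $r'+q\ge n>j+r$, it follows that $r'=r$. So the set $I$ of units for which $\mathcal F_i$ is not a cell has at most $r$ elements.

There are at most $(Cn)^r/r!$ choices of $I$ and $(\sigma_i,\mathcal F_i)_{i\in I}$. Fix one, and enlarge $\mathcal F_i$ to its span for $i\in I$. The sum over the cells of the other units is then bounded by $\Lambda_j$ for a mixed layer.

This settles $j=0$. For $j\ge1$ we apply Lemma C.2. From $s^je_j(\Sigma)\le\prod_i(1+s\Sigma_{ii})$ we obtain, for every $s>0$,
$$Q_j(t)\le(t/s)^{j/2}A(s,t)^{n-|I|}\max\{1,s/t\}^{|I|/2}.$$
Here we used that a linear unit with gradient norm $b$ contributes the factor $\sqrt{(1+sb^2)/(1+tb^2)}$.

Choosing $s=\kappa t$ proves the first claim. For the second, $j/(n-|I|)\le(j+|I|)/n\le\alpha$. The infimum of the bound over $s\le t$ is thus at most $e^{(n-|I|)\Psi(\alpha)}\le e^{n\Psi(\alpha)}$. ∎

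## D. Growth Rate

*Proof of Theorem 3.3.* We have $J\le\alpha n$ and $J/n\to\alpha$.

*Upper bound.* Expand $\mathbb ER_L=(T^{L-1}a^{(1)})_0$ as a sum over the increments $r_2,\dots,r_L$ of the index. Their total is at most $J$. Proposition C.3 and the multinomial theorem give
$$\mathbb ER_L\le2m^n\big(Cn^2e^{n\Psi(\alpha)}\big)^L\sum_{k\le n}\frac{(CnL)^k}{k!}\le2m^n\big(Cn^2e^{n\Psi(\alpha)}\big)^L(eCL)^n.$$
The logarithm of the right side is $nL(\Psi(\alpha)+o(1))$.

*Lower bound.* Fix $t>0$. The function $\frac\alpha2\log\frac ts+\log A(s,t)$ diverges as $s\to0$, so it attains its minimum over $(0,t]$ at some $s$.

Tilt the law of each $g_i$ by the density $\sqrt{1+s\|\nabla\phi\|^2}\,e^{-t\phi^2/2}/A(s,t)$, and write $\widetilde{\mathbb E}$ for the new expectation. Put
$$a=\widetilde{\mathbb E}\,\frac{s\|\nabla\phi\|^2}{1+s\|\nabla\phi\|^2}\in(0,1).$$
The derivative of the minimized function in $\log s$ is $(a-\alpha)/2$. So either $a=\alpha$, or $a\le\alpha$ and $s=t$. In both cases the minimum equals $\frac a2\log\frac ts+\log A(s,t)$. For $\alpha=1$ only the second case is possible, which shows that $\Psi(1)=\log\sup_tA(t)$.

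Let $j=\min\{J,\lfloor an\rfloor\}$, so that $j/n\to a$. Given $\Sigma$, let $S$ be a sum of independent Bernoulli variables with means $s\Sigma_{ii}/(1+s\Sigma_{ii})$. Then
$$s^je_j(\Sigma)=\Pr(S=j\mid\Sigma)\prod_i(1+s\Sigma_{ii}).$$
Under the tilted law, $S$ is binomial with parameters $n$ and $a$. Since $\sqrt x\ge x$ on $[0,1]$,
$$Q_j(t)=\Big(\frac ts\Big)^{j/2}A(s,t)^n\,\widetilde{\mathbb E}\sqrt{\Pr(S=j\mid\Sigma)}\ge\Big(\frac ts\Big)^{j/2}A(s,t)^n\binom nja^j(1-a)^{n-j}.$$
The binomial probability is $e^{-o(n)}$. By Lemma C.2, $\liminf n^{-1}\log\lambda_j$ is at least the minimum above, and $\lambda_J\ge e^{-Cn}$. Now apply (8) and take the supremum over $t$. ∎

## E. Linearization Depth

Assume $\kappa>1$, fix $\rho\in(\kappa^{-1/2},1)$, and let $n$ be large. Note that $\rho>\sqrt\chi$. Let $S_l\subset S^{n-1}$ be the set of directions of the nonzero vectors in $f_l(\mathcal C_0)$.

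### E.1 Covering the Image

**Lemma E.1.** *We have $a_j^{(l)}\le e^{Cn}\rho^{jl}$ for all $j\ge0$ and $l\ge1$. Moreover, $S_l$ has an angular $\rho^l$-net $\mathcal Y_l$, determined by the first $l$ layers, with $\mathbb E|\mathcal Y_l|\le e^{Cn}$.*

*Proof.* We claim that $T_{j,j+r}\le\rho^j(Cn)^r/r!$ for $j+r\le n-1$. If $r\ge1$, this follows from Proposition C.3 after enlarging $C$. If $r=0$, it follows from that proposition for all $j$ above a constant. For the remaining $j\ge1$, use $\lambda_j\to\chi^{j/2}<\rho^j$.

The polynomials $p_l(z)=\sum_{k\le J}(T^l)_{jk}z^k$ therefore satisfy $p_0(z)=z^j$ and $p_{l+1}(z)\le p_l(\rho z)e^{Cnz}$ for $z\ge0$. Thus $p_l(1)\le\rho^{jl}e^{Cn/(1-\rho)}$. With (7) and $a^{(1)}_k\le 2m^n$, this proves the first assertion.

Put $\eta=\rho^l$. Construct an $\eta$-separated $\eta$-net $\mathcal Y_l$ greedily from the images of a fixed dense sequence of inputs. The caps of radius $\eta/2$ around its points are disjoint, and each has normalized measure at least $(c\eta)^{n-1}$. Each cap lies within distance $\eta$ of the image of some region.

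For $u$ uniform on the sphere, $\Pr(\operatorname{dist}(u,\mathbb R^k)\le\eta)\le2^{n/2}\eta^{n-k}$. This follows by comparing volumes, since the product of the unit balls of $\mathbb R^k$ and $\mathbb R^{n-k}$ lies in a ball of radius $\sqrt2$. For $k=0$ the probability is zero. By (F4) and $v_{j+1}\le h_j$,
$$\mathbb E|\mathcal Y_l|\le C^n\sum_{j<n}\eta^{-j}a_j^{(l)}\le e^{Cn}.\qquad∎$$

### E.2 Contraction of the Entire Image

**Lemma E.2.** *There is $\varepsilon_0\in(0,1/4]$ such that, with $p=\varepsilon_0n$, a layer $F$ satisfies $\mathbb E\,\angle(Fx,Fy)^p\le\rho^p\angle(x,y)^p$ for all fixed nonzero $x,y$.*

*Proof.* Join the directions of $x$ and $y$ by a shortest geodesic with unit speed. Almost surely, $F$ does not vanish on it. Position and velocity are orthogonal, so their images under the weight matrix are independent. At each fixed time, the angular speed of the image curve is thus at most a variable distributed as $Z=\|\Sigma^{1/2}\xi\|/\|Y\|$, where $\xi\sim N(0,I_n)$ is independent of $(Y,\Sigma)$. By Jensen's inequality, it suffices to show that $\mathbb EZ^p\le\rho^p$.

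Choose $\rho_1\in(\sqrt\chi,\rho)$. Bernstein's inequality gives $\Pr(Z>\rho_1)\le e^{-cn}$, and (5) gives $\mathbb EZ^{2p}\le C^{2p}$. For small $\varepsilon_0$ and large $n$,
$$\mathbb EZ^p\le\rho_1^p+C^pe^{-cn/2}\le2\rho_1^p\le\rho^p.\qquad∎$$

*Proof of Theorem 3.4(i).* The bound on $\mathbb ER_L$ follows from Lemma E.1, (7) and $R_1\le m^n$. For the diameter, we telescope over the layers as in the error analysis of one-step numerical schemes.

Write $F_{l,L}=F_L\circ\dots\circ F_{l+1}$, and let $o$ be the first point of $\mathcal Y_1$. Let $\Gamma_l$ be the largest ratio $\angle(F_{l,L}u,F_{l,L}v)/\angle(u,v)$ over pairs of distinct directions with $u\in\mathcal Y_l$ and $v\in F_l(\mathcal Y_{l-1})$, or zero if there are none. For $l=1$, take $v=o$.

Given the first $l$ layers, Lemma E.2 bounds the mean of $\Gamma_l^p$ by the number of pairs times $\rho^{p(L-l)}$. We may assume $p\ge4$. Lemma E.1, Jensen and Cauchy–Schwarz then give
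$$\mathbb E\Gamma_l^2\le e^{Cn/p}\rho^{2(L-l)}\le C\rho^{2(L-l)}.$$

The map $F_l$ is $C\|W^{(l)}\|$-Lipschitz, and $\angle(a,b)\le\pi\|a-b\|/\|b\|$. So for $l\ge2$, $y\in\mathcal Y_{l-1}$ and any unit vector $x$ with $F_lx\ne0$,
$$\angle(F_lx,F_ly)\le Z_l\,\angle(x,y),\qquad Z_l=C\|W^{(l)}\|\max_{y'\in\mathcal Y_{l-1}}\|F_ly'\|^{-1}.$$
By (5) and Lemma E.1, the $p$th moment of this maximum is at most $e^{Cn}(C/\sqrt n)^p$. Since $\mathbb E\|W^{(l)}\|^4\le Cn^2$, we get $\mathbb EZ_l^2\le C$.

Take any input with nonzero output at depth $L$. Let $x_l\in S_l$ be its direction at depth $l$, and let $y_l\in\mathcal Y_l$ be within angle $\rho^l$ of $x_l$. Then $\angle(y_l,F_ly_{l-1})\le\rho^l+Z_l\rho^{l-1}$. The triangle inequality along the points $F_{l,L}y_l$ gives
$$\angle(x_L,F_{1,L}o)\le\rho^L+\sum_{l=2}^L\Gamma_l\big(\rho^l+Z_l\rho^{l-1}\big)+\pi\Gamma_1.$$
The right side does not depend on the input, and its mean is at most $CL\rho^L$. ∎

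### E.3 The Last Nonlinear Layer

*Proof of the upper bound in Theorem 3.4(ii).* Condition on the first $L$ layers and suppose $\Delta_L\le1$. For each unit $i$ and each unit normal $\nu$ of a facet of a cell, $w=(W_i^{(L+1)})^T\nu$ is a standard Gaussian vector. Layer $L+1$ is frozen if each of these at most $Cn$ linear forms has constant nonzero sign on $S_L$.

Fix $x_0\in S_L$, and let $x^\perp$ be the component of $x$ orthogonal to $x_0$. Since $\cos1>1/2$, the sign condition for $w$ can fail only if
$$|\langle w,x_0\rangle|\le2\sup_{x\in S_L}|\langle w,x^\perp\rangle|.$$
The two sides are independent, so this has probability at most $2\,\mathbb E\sup_x|\langle w,x^\perp\rangle|$.

The vectors $x^\perp$ have norm at most $\Delta_L$, and lie in a union of $R_L$ subspaces of dimension at most $d+1$. Also $R_L\le(Cn)^{(d+1)L}$, because each layer cuts each region by at most $Cn$ hyperplanes. Gaussian concentration gives
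$$\mathbb E\sup_x|\langle w,x^\perp\rangle|\le\Delta_L\min\Big\{\sqrt n,\ \sqrt{d+1}+\sqrt{2\log R_L}\Big\}\le C\Delta_L\sqrt{\bar dL\log n}.$$
Adding $\Pr(\Delta_L>1)\le\mathbb E\Delta_L$ and using part (i), we obtain
$$\Pr(\text{layer }L+1\text{ is not frozen})\le Cn\sqrt{\bar d\log n}\;L^{3/2}\rho^L.$$
Sum over $L+1>(1+\varepsilon)\log(n^2\bar d)/\log\kappa$. For $\rho$ close enough to $\kappa^{-1/2}$, the sum tends to zero. ∎

*Proof of the lower bound in Theorem 3.4(ii).* Assume $\varepsilon<1$ and let $L=\lfloor(1-\varepsilon)\log(n^2\bar d)/\log(1/\chi)\rfloor$. Fix a small $\delta>0$.

*Two inputs.* Let $x,y$ be unit vectors at a small angle $\theta$. For a layer $F$, we can write $Fx=Y$ and $Fy=Y\cos\theta+U\sin\theta$, where
$$U_i=\frac{\phi(g_i+g_i'\tan\theta)-\phi(g_i)}{\tan\theta}$$
and the $g_i,g_i'$ are independent standard Gaussian vectors. We have $|U_i|\le C\|g_i'\|$. By dominated convergence, $\mathbb EY_iU_i\to0$ and $\mathbb EU_i^2\to\mathbb E\|\nabla\phi\|^2$ as $\theta\to0$. Moreover,
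$$\tan\angle(Fx,Fy)=\frac{\|P_YU\|\tan\theta}{\|Y\|+\langle U,Y\rangle\tan\theta/\|Y\|}.$$
Apply Bernstein's inequality to $\|Y\|^2$, $\langle U,Y\rangle$ and $\|U\|^2$, and recall that $\chi<1$. There is $\theta_0\in(0,1)$ such that for each $\theta\le\theta_0$, with probability at least $1-6e^{-cn}$,
$$e^{-\delta}\sqrt\chi\,\theta\le\angle(Fx,Fy)\le\theta.\tag{9}$$

*Many inputs.* By a volume comparison, a cap of radius $\theta_0/2$ in $\mathcal C_0\cap S^d$ contains $2^d$ points at mutual angles at least $\theta_0/10$. Keep $\lceil e^{c'\bar d}\rceil$ of them, with $c'>0$ small. By a union bound, with probability $1-o(1)$, (9) holds for all pairs in all of the first $L$ layers. Condition on these layers and assume this event.

Let $x_0$ be one of the resulting directions at depth $L$. For each such direction $x$, put $t_x=x/\langle x,x_0\rangle-x_0\in x_0^\perp$. Then $\|t_x-t_y\|\ge\angle(x,y)\ge c\,e^{-\delta L}\chi^{L/2}$ for $x\ne y$.

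*One more layer.* Fix a cell $\mathcal D$ and an outer unit normal $\nu$ of one of its facets. For a unit of layer $L+1$ with weights $W_i$, set $z=W_ix_0$ and $X=\max_x\langle\nu,W_it_x\rangle\ge0$. These are independent. Sudakov's minoration gives
$$\mathbb EX\ge c\,\omega,\qquad\omega=\sqrt{\bar d}\,e^{-\delta L}\chi^{L/2}.$$
Since $\operatorname{Var}X\le\max_x\|t_x\|^2\le2\pi(\mathbb EX)^2$, the Paley–Zygmund inequality gives $\Pr(X\ge\mathbb EX/2)\ge c$.

A small box at a relative interior point of the facet shows that $\Pr(z\in\mathcal D,\ \langle\nu,z\rangle>-s)\ge c\min\{s,1\}$ for $s>0$. If $z\in\mathcal D$ and $\langle\nu,z\rangle>-X$, the unit uses different cells on two of our inputs. Almost surely these inputs lie in regions, so the layer is not frozen.

The units are conditionally independent. Therefore
$$\Pr(\tau\le L)\le o(1)+\exp\big(-cn\min\{\omega,1\}\big).$$
For $\delta$ small in terms of $\varepsilon$, we have $n\omega\to\infty$. ∎

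## F. Convex Activations and Maxout

*Proof of Proposition 3.5.* Let $\mathcal E\subset\mathbb R^{K+1}$ be the open epigraph of $\sqrt t\,\phi$. The solid angles of its facets sum to $A(t)$. Each facet has a ray as its normal cone, with solid angle $1/2$. Hence $A(t)=2v_K(\mathcal E)=2v_1(\mathcal E^\circ)$.

The polar cone is generated by the vectors $(\sqrt t\,p,-1)$ with $p\in P$. By (F1) and (F2),
$$1-A(t)=h_2(\mathcal E^\circ)=\Pr(0\in G_2\operatorname{relint}\mathcal E^\circ),$$
which is (2). Thus $A\le1$, which gives $\kappa\ge1$ and $\Psi\equiv0$. If $P$ is a segment, then $A\equiv1$, so $\kappa=1$.

Suppose that three gradients are linearly independent. With positive probability, their images under $G$ span a triangle containing the unit disk. So $A(t)\le1-c\min\{t,1\}$ by (2). For $a>1$ we have $A(at,t)\le A(t)\big(1+C(a-1)\min\{t,1\}\big)$. Taking $a$ close to $1$ shows that $\kappa>1$.

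*Maxout.* Here $\|\nabla\phi\|=1$ and $\kappa\le1/\chi=\mathscr M$. With $\Xi=\phi(g)$, it remains to prove
$$\mathbb Ee^{-t\Xi^2/2}\le(1+\mathscr Mt)^{-1/2}.\tag{10}$$
We use the density crossing method of Karlin & Novikoff (1963). Let $f$ be the density of $\Xi^2$, and let $f_0$ be the density of the square of an $N(0,\mathscr M)$ variable. They have the same mean.

Put $k=K-1\ge2$, $y=\sqrt u$, $p=\Phi(y)$ and $q=1-p$. Then $\log(f(u)/f_0(u))$ equals $\log(p^k+q^k)$ plus an affine function of $u$. Using $p+q=1$,
$$\frac d{du}\log(p^k+q^k)=\frac k2\,\Phi'(y)\cdot\frac{p-q}y\cdot\frac{(p+q)^2\sum_{i=0}^{k-2}p^iq^{k-2-i}}{p^k+q^k}.$$
The factors $\Phi'(y)$ and $(p-q)/y$ are positive and decreasing. The last numerator is a symmetric homogeneous polynomial of degree $k$ with nonnegative coefficients. The last factor is therefore a nonnegative combination of the functions $\cosh(ix)/\cosh(kx)$ with $0\le i\le k$, where $x=\frac12\log(p/q)$. Each of these is nonincreasing in $x\ge0$. So $\log(f/f_0)$ is concave, and $\{f>f_0\}$ is an interval. If it is empty, then $f=f_0$ and (10) holds.

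Otherwise, let $\ell$ be the affine function that agrees with $e^{-tu/2}$ at the endpoints of the interval. If the interval is unbounded, let $\ell$ be the constant value of $e^{-tu/2}$ at its left endpoint. Then $(e^{-tu/2}-\ell)(f-f_0)\le0$ on $(0,\infty)$, while $\int\ell\,(f-f_0)\,du=0$. Integrating gives (10). ∎
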